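# One Separating Set Suffices: A Short Soundness Proof for Causal Discovery under Nonstationary Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

CANMI is a constraint-based algorithm for learning a causal graph when both the data and the reasons for their missingness change over time. Its main guarantee is that it returns the true skeleton. The existing argument, like the earlier one for Missing Value PC, locates spurious edges by examining the paths that deletion of incomplete records can open. We give a proof with no path analysis. For two nonadjacent variables, we condition on every other variable except their common children and the descendants of those children. Either this set separates the pair in the available records, or it certifies that the pair is retested, and it then separates the pair after reweighting. We also prove the identification of the causes of missingness and the recoverability formula, so the argument is self-contained.

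## 1 Introduction

Constraint-based causal discovery removes an edge when its endpoints are conditionally independent (CI) given some set of other variables (Spirtes et al., 2000). Missing values interfere with this rule. Dropping incomplete records amounts to conditioning on missingness indicators, which can create dependence. Drift over time can create dependence too.

The paper introducing CANMI (Anonymous, n.d.), hereafter *the source*, treats both effects. Its algorithm first tests on the available records and then retests doubtful edges on reweighted records. Its final result, Theorem 3, states that the output is the true skeleton. That theorem rests on three propositions and on a recoverability formula, Theorem 1.

The delicate step is to show that every spurious edge left by the first round reaches the second. Both the source and its closest predecessor (Tu et al., 2019) consider an open path and block it by enlarging the conditioning set. However, a new conditioning variable brings its own indicator, which may open another path, and all paths have to be blocked at once. *Can the right conditioning set simply be written down?*

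It can. Given nonadjacent $X$ and $Y$, integrate their common children and all descendants of those children out of the joint density. No remaining factor contains both $X$ and $Y$, and fixing any of the remaining indicators preserves this property. This observation handles both rounds of the algorithm.

**Contributions.**

- We replace the path analysis by one explicit separating set (Proposition 2). Soundness then follows from a two-case argument (Theorem 2).
- We derive the results on missingness from a single identity (Lemma 1). No result of the source is used, and neither the d-separation theorem nor the correctness of the PC algorithm is invoked.
- We cover the pruned searches that the source mentions in its proofs, except for one combination of shortcuts, which we show to be unsound (Section 4).

The reweighting calculation and the factorization principle are classical. Our contribution is the choice of separator and the short proof it permits. Appendix A discusses earlier work.

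**Outline.** Section 2 fixes the model. Section 3 states the results and the algorithm, Section 4 gives an example, and Section 5 concludes. The proofs are in Appendix C.

## 2 Preliminaries

**Notation.** Let $\boldsymbol V$ be the finite set of substantive variables, let $T$ be the time index of a uniformly chosen record, and put $\boldsymbol W=\boldsymbol V\cup\{T\}$. Densities are taken with respect to a product measure, so variables may be discrete or continuous. Identities hold almost surely. As in the source's analysis, CI tests and weights are exact population quantities.

### 2.1 Causal Bayesian Network

A distribution is Markov to a directed acyclic graph (DAG) if each vertex is independent of its nondescendant nonparents given its parents. Equivalently, its density is

$$p=\prod_M p\bigl(M\mid \mathrm{Pa}(M)\bigr),\tag{1}$$

where $M$ ranges over the vertices. The *skeleton* is the graph with directions ignored.

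### 2.2 Missingness Graph

Each $X\in\boldsymbol V$ has an indicator $R_X$, equal to $0$ when $X$ is recorded and to $1$ otherwise. A variable that is always recorded has a constant indicator with no parents. Time is always recorded.

The missingness graph $\mathcal G$ (Mohan et al., 2013) is a DAG on $\boldsymbol W\cup\boldsymbol R$, where $\boldsymbol R$ is the set of indicators. The vertex $T$ is a root and points to the vertices whose mechanisms change (Huang et al., 2020). For $\mathbf A\subseteq\boldsymbol W$ and $X\in\boldsymbol V$, write

$$\boldsymbol R_{\mathbf A}=\{R_X:X\in\mathbf A\cap\boldsymbol V\},\qquad O_{\mathbf A}=\{\boldsymbol R_{\mathbf A}=\mathbf 0\},\qquad \pi_X=P\bigl(R_X=0\mid\mathrm{Pa}(R_X)\bigr).$$

Thus $O_{\mathbf A}$ is the event that all of $\mathbf A$ is recorded.

### 2.3 Assumptions

We keep the source's numbering and state each assumption in the form we use. Appendix B explains the correspondence.

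**Assumptions 1 and 2** (Pseudo causal sufficiency and Markov condition). *Hidden confounders are functions of $T$, and (1) holds for $\mathcal G$.*

**Assumption 3** (Faithfulness). *Adjacent vertices of $\mathcal G$ are dependent given any set of other vertices.*

**Assumption 4** (Indicators are not causes). *Indicators have no children.*

**Assumption 5** (Faithful observability). *Let $X,Y\in\boldsymbol V$, $\mathbf S\subseteq\boldsymbol W\setminus\{X,Y\}$ and $\mathbf K=\{X,Y\}\cup\mathbf S$. If $X\perp\!\!\!\perp Y\mid\mathbf S,O_{\mathbf K}$, then $X\perp\!\!\!\perp Y\mid\mathbf S,\boldsymbol R_{\mathbf K}$.*

**Assumption 7** (No self-masking). *$X\notin\mathrm{Pa}(R_X)$ for all $X\in\boldsymbol V$.*

Assumption 6, which forbids deterministic relations between indicators, is not needed. Throughout, $\pi_X>0$ almost surely. The source leaves this condition implicit, but its formula and its weights divide by $\pi_X$.

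## 3 Proposed Proof

### 3.1 Problem Definition

We are given the joint distribution of $T$, the indicators and the recorded entries. We must show that CANMI computes from it the skeleton of $\mathcal G$ restricted to $\boldsymbol V$.

### 3.2 Theoretical Analysis

All statements are made under the conditions of Section 2.3. We first show that deleting records because *other* variables are missing does not distort $\pi_X$.

**Lemma 1.** *If $\mathrm{Pa}(R_X)\subseteq\mathbf B\subseteq\boldsymbol W\setminus\{X\}$, then*

$$P(R_X=0\mid\mathbf B)=P(R_X=0\mid\mathbf B,O_{\mathbf B})=\pi_X.$$

The largest choice of $\mathbf B$ identifies the causes of missingness, since condition (iii) below involves only recorded values.

**Proposition 1.** *Let $X\in\boldsymbol V$, $Y\in\boldsymbol W\setminus\{X\}$ and $\mathbf S_0=\boldsymbol W\setminus\{X,Y\}$. The following are equivalent:*

- *(i) $Y\notin\mathrm{Pa}(R_X)$;*
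- *(ii) $R_X\perp\!\!\!\perp Y\mid\mathbf S$ for some $\mathbf S\subseteq\mathbf S_0$;*
- *(iii) $R_X\perp\!\!\!\perp Y\mid\mathbf S_0,O_{\boldsymbol W\setminus\{X\}}$.*

The choice $\mathbf B_X=\mathrm{Pa}(R_X)\cup\{T\}$ gives the weights. Call $\mathbf C\subseteq\boldsymbol W$ *closed* if $\mathbf B_X\subseteq\mathbf C$ for every $X\in\mathbf C\cap\boldsymbol V$.

**Theorem 1** (Recoverability). *For closed $\mathbf C$, with products over $X\in\mathbf C\cap\boldsymbol V$,*

$$p(\mathbf C)=\frac{p(\mathbf C,O_{\mathbf C})}{\prod_XP(R_X=0\mid\mathbf B_X,O_{\mathbf B_X})}=\frac1{Z_{\mathbf C}}\,p(\mathbf C\mid O_{\mathbf C})\prod_X\omega_X,\tag{2}$$

*where*

$$Z_{\mathbf C}=\frac{\prod_XP(R_X=0\mid O_{\mathbf B_X})}{P(O_{\mathbf C})},\qquad \omega_X=\frac{p(\mathbf B_X\mid O_{\mathbf B_X})}{p(\mathbf B_X\mid R_X=0,O_{\mathbf B_X})}.$$

*In particular, the observed distribution determines $p(\mathbf C)$.*

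The case $\mathbf C=\boldsymbol W$ is the source's Theorem 1. Its left side is printed there as $P(\boldsymbol V)$, but the weights depend on $T$. The identity therefore concerns $p(\boldsymbol V,T)$, and summing over $T$ gives $p(\boldsymbol V)$.

We now define the separator. For distinct $X,Y\in\boldsymbol V$, let $\mathbf D$ consist of their common children in $\mathcal G$, indicators included, together with all descendants of those children. Put

$$\mathbf S^\star=\boldsymbol W\setminus\bigl(\mathbf D\cup\{X,Y\}\bigr).$$

**Proposition 2** (One separating set). *If $X$ and $Y$ are nonadjacent, then*

$$X\perp\!\!\!\perp Y\mid\mathbf S^\star,O_{\mathbf A}$$

*for every $\mathbf A\subseteq\boldsymbol W$ with $\boldsymbol R_{\mathbf A}\cap\mathbf D=\emptyset$. In particular, $\mathbf A=\emptyset$ gives $X\perp\!\!\!\perp Y\mid\mathbf S^\star$.*

### 3.3 Algorithm

Call a pair $X,Y$ *suspect* if there is a set $\mathbf S\subseteq\boldsymbol W\setminus\{X,Y\}$ such that $X\perp\!\!\!\perp Y\mid\mathbf S$ and some indicator of $\{X,Y\}\cup\mathbf S$ lies in $\mathbf D$. This is the condition, from the source's Proposition 4, by which CANMI singles out potentially spurious edges. The algorithm starts with the complete graph on $\boldsymbol V$.

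**Step 1: Changing mechanisms.** Mark $X$ as changing unless $X\perp\!\!\!\perp T\mid\mathbf S$ for some $\mathbf S\subseteq\boldsymbol V\setminus\{X\}$.

**Step 2: Causes of missingness.** Declare $Y\in\boldsymbol W\setminus\{X\}$ a parent of $R_X$ unless condition (ii) of Proposition 1 holds.

**Step 3: Tests on available records.** Remove $X-Y$ if $X\perp\!\!\!\perp Y\mid\mathbf S,O_{\{X,Y\}\cup\mathbf S}$ for some $\mathbf S\subseteq\boldsymbol W\setminus\{X,Y\}$.

**Step 4: Tests after reweighting.** Retest a collection of surviving edges that includes all suspect ones. Remove $X-Y$ if, for some $\mathbf S\subseteq\boldsymbol W\setminus\{X,Y\}$, the relation $X\perp\!\!\!\perp Y\mid\mathbf S$ holds in the reweighted distribution (2). Here $\mathbf C$ is the smallest closed set containing $\{X,Y\}\cup\mathbf S$.

**Step 5: Orientation.** Orient edges, leaving the skeleton unchanged.

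Our proof allows any such collection in Step 4. One may take all surviving edges. One may also follow Tu et al. (2019) and take those whose endpoints share an adjacent variable or indicator, because a suspect pair has a common child and true edges are never removed.

The source's description of the algorithm allows all conditioning sets, while its proofs mention two shortcuts. We call a search *pruned* if it uses either or both of them:

- It allows $T$ only when an endpoint was marked in Step 1.
- It tries only subsets of the current neighbours of either endpoint, counting $T$ as a neighbour of each marked variable.

**Theorem 2** (Soundness; Theorem 3 of the source). *CANMI returns the true skeleton. This remains so if Step 4 is pruned. Step 3 may also be pruned, provided Step 4 retests every surviving edge.*

## 4 Example

The last proviso cannot be dropped. Let $X,Y,T$ be independent and uniform on $\{-1,1\}$, with the two values of $T$ coding two time points. Take

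$$Y\to R_X\leftarrow T\to R_Y\leftarrow X,\qquad \pi_X=\frac{4+Y+T}{8},\qquad\pi_Y=\frac{4+X+T}{8}.$$

Appendix D verifies the assumptions, including full faithfulness. Among complete records,

$$p(x,y\mid R_X=R_Y=0)\ \propto\ (4+x)(4+y)+1.$$

This table has determinant $26\cdot10-16^2\ne0$, so $X$ and $Y$ appear dependent.

Here $\mathbf D=\emptyset$ and $\mathbf S^\star=\{T\}$, so the unpruned Step 3 removes $X-Y$. A pruned Step 3 never conditions on $T$, because Step 1 marks neither variable. The edge then survives, although the pair is not suspect and has no common neighbour. If Step 4 retests only suspect pairs, or only pairs with a common neighbour, the output is wrong.

## 5 Conclusion

The soundness of CANMI follows from two features of the factorization (1). The probability of recording a set of variables is a product of identifiable terms. Two nonadjacent variables share a factor only at a common child. The first feature justifies reweighting, and the second supplies one conditioning set for both rounds of testing. As in the source, the guarantee concerns the population skeleton and makes no claim about finite samples or orientations.

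## References

Anonymous (n.d.). CANMI: Causal discovery under nonstationary missingness mechanisms. Manuscript.

H. Dai, I. Ng, G. Luo, P. Spirtes, P. Stojanov and K. Zhang (2024). Gene regulatory network inference in the presence of dropouts: A causal view. arXiv:2403.15500.

A. Gain and I. Shpitser (2018). Structure learning under missing data. *PGM*, PMLR 72:121–132.

A. Guo and R. Nabi (2026). Weighting-based identification and estimation in graphical models of missing data. arXiv:2602.10969.

B. Huang, K. Zhang, J. Zhang, J. Ramsey, R. Sanchez-Romero, C. Glymour and B. Schölkopf (2020). Causal discovery from heterogeneous/nonstationary data. *JMLR* 21. arXiv:1903.01672.

S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer (1990). Independence properties of directed Markov fields. *Networks* 20:491–505.

K. Mohan, J. Pearl and J. Tian (2013). Graphical models for inference with missing data. *NIPS*, 1277–1285.

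T. Richardson and P. Spirtes (2002). Ancestral graph Markov models. *Annals of Statistics* 30:962–1030.

P. Spirtes, C. Glymour and R. Scheines (2000). *Causation, Prediction, and Search*, 2nd ed. MIT Press.

P. Spirtes, C. Meek and T. Richardson (1995). Causal inference in the presence of latent variables and selection bias. *UAI*. arXiv:1302.4983.

E. V. Strobl, S. Visweswaran and P. Spirtes (2017). Fast causal inference with non-random missingness by test-wise deletion. arXiv:1705.09031.

R. Tu, C. Zhang, P. Ackermann, K. Mohan, H. Kjellström and K. Zhang (2019). Causal discovery in the presence of missing data. *AISTATS*, PMLR 89:1762–1770. Extended version: arXiv:1807.04010.

J. Witte, R. Foraita and V. Didelez (2021). Multiple imputation and test-wise deletion for causal discovery with incomplete cohort data. arXiv:2108.13331.

# Appendix

## A Related Work

**Recovery.** The inverse-probability formula in Theorem 1 is due to Mohan et al. (2013), and our calculation is essentially theirs with time as a fully observed variable. Tu et al. (2019) use the density-ratio form. Lemma 1 is a standard step in this literature. Guo and Nabi (2026) call it associational irrelevancy and treat more general mechanisms. Using time in place of hidden drivers comes from Huang et al. (2020).

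**Discovery.** Strobl et al. (2017) study test-wise deletion, and Witte et al. (2021) characterize when it suffices for the PC algorithm. Gain and Shpitser (2018) reweight every test, which avoids the question of which edges need correction. The two-round design and the common-child criterion are due to Tu et al. (2019), and the source extends them to nonstationary data. Proposition 2 replaces the path arguments of these last two papers. The parent-set argument we use for pruned searches is the usual one for PC (Spirtes et al., 2000).

**Separation.** Integrating down to an ancestral set and inspecting which variables share a factor is the moralization idea of Lauritzen et al. (1990). Proposition 2 is an instance of it, proved directly. For a fixed set of selection variables, separators made of the ancestors of the endpoints and of that set are classical (Spirtes et al., 1995; Richardson and Spirtes, 2002). Under test-wise deletion, the selection variables depend on the separator. We avoid this circularity by taking the *largest* ancestral set with no common child, whose definition does not refer to the selection.

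## B The Assumptions

**Assumptions 1–3.** In the source, time acts through latent factors $\boldsymbol U=u(T)$. Substituting $u(T)$ into each mechanism gives (1) for $\mathcal G$. Our Assumption 3 is the part of faithfulness that concerns adjacent vertices.

It also follows when faithfulness is posed for the graph containing $\boldsymbol U$ in place of $T$. The law of $(\boldsymbol V,\boldsymbol R)$ given $T$ depends only on $\boldsymbol U$, so conditioning on $T$ or on $\boldsymbol U$ gives the same CI relations among these variables. For an edge leaving $T$, conditional independence from $T$ would imply conditional independence from the latent parent, which is a function of $T$.

**Assumption 5.** The source says that a CI relation holds in the complete records of a test exactly when it holds in the incomplete ones. The implication in Section 2.3 is the form in which it applies this assumption, in the proof of its Proposition 3. Tu et al. (2019) and Dai et al. (2024) use the same form.

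We need it only to conclude that adjacent variables stay dependent in Step 3. If incomplete records are instead pooled under one indicator that is a vertex of the faithful graph, as in Witte et al. (2021), that conclusion follows in the same way.

**Positivity.** Recoverability fails without it. If $X$ is never recorded at some time point, its law at that time can be altered without affecting the observed distribution, for example when $X$ has no children.

**Evaluating Steps 1 and 2.** The source states these tests as complete-data relations. Proposition 1 decides Step 2 from observed data, without using Step 1, and Theorem 1 then decides Step 1.

One can also run both steps on available records if Assumption 5 is taken to cover their tests. Assumptions 3 and 5 then protect every true edge, and test (iii) of Proposition 1 rejects every false parent. The proof of Theorem 2 needs nothing more from these steps.

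## C Proofs

**Proof of Lemma 1.** By (1) and Assumption 4, the indicators are independent given $\boldsymbol W$, and

$$P(O_{\mathbf A}\mid\boldsymbol W)=\prod_{X\in\mathbf A\cap\boldsymbol V}\pi_X>0.\tag{3}$$

Hence $P(R_X=0\mid\boldsymbol W)=\pi_X$. Since $X\notin\mathbf B$, dividing (3) for $\mathbf B\cup\{X\}$ by (3) for $\mathbf B$ gives $P(R_X=0\mid\boldsymbol W,O_{\mathbf B})=\pi_X$. As $\pi_X$ is a function of $\mathbf B$, averaging over $\boldsymbol W\setminus\mathbf B$ proves both claims. ∎

**Proof of Proposition 1.** Apply Lemma 1 with $\mathbf B=\mathbf S_0\cup\{Y\}$. Because $R_X$ is binary, both (iii) and the relation $R_X\perp\!\!\!\perp Y\mid\mathbf S_0$ say that $\pi_X$ is almost surely a function of $\mathbf S_0$. The null sets of $\boldsymbol W$ are the same in the two cases, by (3). Thus (i) ⇒ (iii) ⇒ (ii). Assumption 3 gives (ii) ⇒ (i). ∎

**Proof of Theorem 1.** For closed $\mathbf C$, the product in (3) with $\mathbf A=\mathbf C$ is a function of $\mathbf C$. Therefore $p(\mathbf C,O_{\mathbf C})=p(\mathbf C)\prod_X\pi_X$, and Lemma 1 with $\mathbf B=\mathbf B_X$ gives the first equality. Bayes' rule and the same lemma give

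$$\omega_X=P(R_X=0\mid O_{\mathbf B_X})/\pi_X,$$

which yields the second. Every term on the right involves a variable only on an event where it is recorded. ∎

**Proof of Proposition 2.** By acyclicity, $X,Y\notin\mathbf D$. The set $\mathbf D\cup(\boldsymbol R\setminus\boldsymbol R_{\mathbf A})$ contains all children of its members. Integrating its vertices out of (1), children first, therefore deletes their factors and leaves the others unchanged. The remaining vertices are $X$, $Y$, $\mathbf S^\star$ and $\boldsymbol R_{\mathbf A}$.

If a remaining factor $p(M\mid\mathrm{Pa}(M))$ involved both $X$ and $Y$, then they would be adjacent or $M$ would be a common child. Neither is possible. Setting $\boldsymbol R_{\mathbf A}=\mathbf 0$ and grouping factors gives

$$p(x,y,\mathbf s^\star,O_{\mathbf A})=f(x,\mathbf s^\star)\,g(y,\mathbf s^\star).$$

For fixed $\mathbf s^\star$, this normalizes to a product density in $x$ and $y$. ∎

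**Proof of Theorem 2.** Step 2 finds the true parents by Proposition 1. By Theorem 1, each test in Step 4 is therefore a test in the complete-data distribution.

*True edges stay.* Removal of $X-Y$ in Step 4 means $X\perp\!\!\!\perp Y\mid\mathbf S$. Removal in Step 3 implies $X\perp\!\!\!\perp Y\mid\mathbf S,\boldsymbol R_{\{X,Y\}\cup\mathbf S}$, by Assumption 5. For adjacent $X,Y$, both contradict Assumption 3.

*False edges go.* Let $X,Y$ be nonadjacent and put $\mathbf K=\{X,Y\}\cup\mathbf S^\star$.

- If $\boldsymbol R_{\mathbf K}\cap\mathbf D=\emptyset$, Proposition 2 with $\mathbf A=\mathbf K$ shows that Step 3 removes the edge.
- Otherwise, Proposition 2 with $\mathbf A=\emptyset$ shows that $\mathbf S^\star$ witnesses that the pair is suspect. If the edge survives Step 3, Step 4 retests it and removes it using $\mathbf S^\star$.

This proves the theorem for the unpruned algorithm.

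*Pruned searches.* True edges still stay, and in either stated variant every false edge that survives Step 3 is retested. Name its endpoints so that $X$ is not a descendant of $Y$. The Markov condition gives $X\perp\!\!\!\perp Y\mid\mathrm{Pa}(Y)$. The parents of $Y$ in $\boldsymbol V$ remain its neighbours, and if $T\to Y$, then Step 1 marks $Y$ by Assumption 3. So $\mathrm{Pa}(Y)$ is available to Step 4, which removes the edge. ∎

## D Verification of the Example

This appendix is not used in the proofs above. Assumptions 1, 2, 4, 6 and 7 and positivity hold by construction. Put $a=1-2R_X$, $b=1-2R_Y$ and $k(a,y,t)=4+a(y+t)$. The joint distribution is proportional to $k(a,y,t)\,k(b,x,t)$.

View $k$ as a $2\times2$ matrix in two of its arguments. In $(a,y)$ or $(a,t)$, its determinant is $16$ for any value of the third argument in $[-1,1]$. Since $k$ is affine in that argument, this also covers averaging over it. In $(y,t)$, with $a=\pm1$ fixed, the determinant is $-4$.

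Now fix the values of a conditioning set and consider a pair that is d-connected given that set.

- If the pair lies within $\{Y,R_X,T\}$ or within $\{T,R_Y,X\}$, its table is one of these matrices, up to positive scaling of rows and columns.
- If the pair lies on opposite sides of $T$, then $T$ is not in the conditioning set. Summing over $t$ makes its table proportional to a product of two such matrices.

In both cases the table is nonsingular, so the pair is dependent. This proves full faithfulness.

Finally, under every pattern $(a,b)$, the variables $X$ and $Y$ are dependent when $T$ is not given and independent when it is. Hence Assumption 5 holds in the form stated in Section 2.3.
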